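# The Order of Convergence of Discretized Dynamic Programming for Almost Every Problem with Finitely Many Controls and Disturbances

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how well the control law obtained by piecewise-constant discretization typically performs in discounted problems with Lipschitz data and finitely many controls and disturbances. The state space is a cube that the system maps into its interior. "Typically" means with probability one after a specified, arbitrarily small, random Lipschitz perturbation of the system function and the reward. If the discount factor $c$ and the Lipschitz constant $L$ of the system satisfy $cL<1$, the loss from a given initial state is $O(d^{1+1/\sigma})$ on all grids of mesh $d$, for every $\sigma$ above an explicit number $s<1$. For $I\ge2$ equally likely disturbances the limiting order is $2+\log(1/c)/\log I$, and it cannot be improved. For larger $L$ the upper bound holds with $d$ replaced by a power of $d$. For typical deterministic problems, with any $L$, the loss is at most $\exp(-b\log^2(1/d))$, and an $\epsilon$-optimal control can be found in a number of operations polynomial in $\log(1/\epsilon)$. Policy iteration typically solves the discretized problem to accuracy $d$ in $O(\log\log(1/d))$ iterations. The constants and the degree of the polynomial depend on the problem.**

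## I. Introduction

A dynamic program is discretized in order to obtain a control law, so a grid should be judged by what that law loses on the original system. Bertsekas [2] proved that over a finite horizon, with Lipschitz data, both this loss and the error of the computed value function are of first order in the mesh. For discounted problems he proved convergence of the value function. His setting is distinguished by its discrete disturbance distributions, which include deterministic systems. Later work gave error bounds for discounted problems and showed them to be optimal in the worst case over various classes [3], [13], [16].

The loss can be much smaller than the value error, because a wrong control is chosen only where two controls are nearly tied. Farahmand [5] and Hu, Kallus, and Uehara [7] obtained faster rates under a margin condition, which limits the probability of visiting near ties. In [7] the condition is verified for continuous states under density and nondegeneracy assumptions, and quadratic loss is suggested as the generic behavior. Related results rest on curvature or growth conditions [4], [15]. With discrete disturbances, however, the state has no density. Moreover, the states visited depend on the data through the optimal controls, and these can steer the system toward a tie.

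We show that discrete disturbances are nevertheless an advantage. For almost every problem with finitely many controls and disturbances, in the sense of Section II, a value error $\eta$ causes a loss $O(\eta^{1+1/\sigma})$ from a given initial state, for every $\sigma>s$. For constant probabilities $p_w>0$, the number $s$ solves

$$\sum_w(cp_w)^s=1 .$$

The order $1+1/s$ always exceeds two, and it is infinite for deterministic problems. We prove it sharp when $I\ge2$ and all $cp_w<1/2$. No margin, convexity, or stability assumption is made.

The proof rests on a structural result: along any trajectory of length $T$, only a bounded number of decisions are within $e^{-\Lambda T}$ of a tie. This result has two further consequences.

- Policy iteration converges superlinearly down to the accuracy of the grid, with constants independent of the grid. The superlinear rates in [12], [14] require regularity in the control, and the constants in [14] depend on the grid.
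- In deterministic problems the number of nearly optimal control sequences grows polynomially with their length. The complexity bounds for optimistic planning [6] take this growth rate as a problem-dependent parameter.

Several ideas are borrowed. Our notion of "almost every" follows prevalence [8]. Separating the best choice from the second best by varying one coefficient is the method of isolation lemmas [1], [10]. Estimating near periodicity by counting lattice pseudo-orbits is due to Kaloshin and Hunt [9]. Deriving slow growth of itineraries from rare visits to discontinuities is familiar for piecewise contractions [11].

## II. Discretization Procedure and Perturbed Problems

Let $S=[0,1]^n$, with the maximum norm $|\cdot|$. The system is

$$x_{t+1}=f(x_t,u_t,w_t),\qquad t=0,1,\dots \tag{1}$$

The control belongs to a set $C$ with $K\ge2$ elements. The disturbance belongs to a set $W$ with $I$ elements and takes the value $w$ with probability $p(x_t,u_t,w)$. The objective is to maximize $E\sum_t c^tg(x_t,u_t)$, where $0<c<1$. The optimal value $J$ is the bounded solution of

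$$Q(x,u)=g(x,u)+c\sum_wp(x,u,w)J[f(x,u,w)],\qquad J(x)=\max_uQ(x,u). \tag{2}$$

We write $\|\cdot\|$ for the supremum norm.

### Assumptions

*Assumption A:* The probabilities $p$ and the nominal functions $f^0,g^0$ are Lipschitz in $x$, and $f^0$ takes values in the interior of $S$.

For $j\ge0$ and $z\in S\cap2^{-j}\mathbb Z^n$, define the *hat* $h_{j,z}(x)=\max\{0,1-2^j|x-z|\}$ of level $j$. Put

$$\Phi=\kappa\sum_{j\ge0}\frac{2^{-j}}{(j+1)^2}\sum_z\xi_{j,z}h_{j,z}, \tag{3}$$

where the $\xi_{j,z}$ are independent and uniform on $[-1,1]$. At most $2^n$ hats of each level are nonzero at any point. Hence the supremum norm and the Lipschitz constant of $\Phi$ are at most $2^{n+2}\kappa$.

*Assumption B:* The functions $f,g$ are obtained by adding independent copies of $\Phi$ to each $g^0(\cdot,u)$ and to each coordinate of each $f^0(\cdot,u,w)$. Here $\kappa>0$ is any number small enough that $f$ always takes values in $S$.

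A *realization* is any choice of all the $\xi$'s in $[-1,1]$. Fix a Lipschitz constant $L\ge1$ valid for every realization of $f$, and fix $\beta\in(0,1]$ with

$$cL^\beta<1 .$$

Thus $\beta=1$ is allowed if $cL<1$. Set $m=\lfloor n/\beta\rfloor$. The letter $B$ denotes constants $\ge1$ that may change from line to line. Until the end of Section III they depend only on the nominal problem, $\kappa$, $L$, and $\beta$.

We use the following property of (3). Given $x\in S$ and $0<\rho\le1$, take the least $j$ with $\frac32 2^{-j}\le\rho$ and a nearest lattice point $z$ of that level. We call $h=h_{j,z}$ the *$\rho$-hat at $x$*. It satisfies $h(x)\ge1/2$ and vanishes at distance $\ge\rho$ from $x$. Its coefficient in (3) is uniform on an interval of length at least

$$\frac{\rho}{B\log^2(e/\rho)},\quad\text{and hence at least}\quad\frac{\rho^2}{B}. \tag{4}$$

### Discretization Procedure

As in [2], partition $S$ into finitely many cells and choose a point in each. Let $q(x)$ be the point chosen in the cell of $x$, and let $d=\sup_x|x-q(x)|$ be the mesh. Solve

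$$\hat Q(x,u)=g(q(x),u)+c\sum_wp(q(x),u,w)\hat J[f(q(x),u,w)],\qquad \hat J(x)=\max_u\hat Q(x,u). \tag{5}$$

A *discretized control law* is constant on each cell and maximizes $\hat Q(x,\cdot)$.

Let $\Delta(x,u)=J(x)-Q(x,u)$. A law $\mu:S\to C$ is *$\eta$-greedy* if $\Delta(x,\mu(x))\le\eta$ for all $x$. The following estimates are standard.

*Proposition 1:* There is a constant $A$ such that, for every realization, $J$ and the functions $Q(\cdot,u)$ are Hölder continuous with exponent $\beta$ and constant $A$. Moreover, $\|\hat Q-Q\|\le Ad^\beta/(1-c)$, so every discretized control law is $\eta$-greedy with $\eta=2Ad^\beta/(1-c)$.

*Proof:* The value iterates starting from zero are uniformly bounded. If one of them has Hölder constant $H$, the next iterate and the corresponding function $Q$ have constant at most $B+cL^\beta H$. Take $A=B/(1-cL^\beta)$ and pass to the limit. Comparing (2) at $q(x)$ with (5) gives $\|\hat Q-Q\|\le Ad^\beta+c\|\hat Q-Q\|$. Q.E.D.

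A *word* of length $T$ is a sequence of $T$ letters $(u_t,w_t)\in C\times W$. Together with an initial state it determines a *trajectory* $x_0,\dots,x_T$ through (1). Disturbances of probability zero are allowed.

When $x_0$ is fixed, let $x_\omega$ be the last state of the word $\omega$, and let $\pi(\omega)=\prod_{t<T}c\,p(x_t,u_t,w_t)$ be its weight. Call the word $\eta$-greedy if $\Delta(x_t,u_t)\le\eta$ for all $t<T$. If $J_\mu$ is the value of $\mu$ on the system (1), telescoping (2) gives

$$J(x_0)-J_\mu(x_0)=\sum_\omega\pi(\omega)\,\Delta(x_\omega,\mu(x_\omega)). \tag{6}$$

The sum is over all words, including the empty one, whose controls are chosen by $\mu$.

The *gap* $\gamma(x)$ is the difference between the two largest of the $K$ numbers $Q(x,u)$, counted with multiplicity. It is Hölder continuous with constant $2A$. For an $\eta$-greedy law, only states with $\gamma\le\eta$ contribute to (6). We must therefore find out how often such states occur.

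## III. Near Ties Along Trajectories

*Proposition 2:* Under Assumptions A and B, with probability one there is $\Lambda>0$ with the following property. For every $T\ge1$, every trajectory $x_0,\dots,x_T$, from any initial state, has at most $m$ times $t$ with $\gamma(x_t)\le e^{-\Lambda T}$.

The proof uses three lemmas. The first gives a weak bound on the probability of a near tie at an arbitrary state. The second deduces that a near tie is not nearly periodic. The third shows that near ties without such returns behave like independent events.

*Lemma 1:* There is a constant $a>0$ such that $P\{\gamma(x)\le\delta\mid f\}\le B\delta^a$ for all $x\in S$, all $\delta>0$, and every realization of $f$.

*Proof:* Assume $\delta<1$. Choose $N$ with $c^N\le(1-c)^2/4$. At most $M=\sum_{t=1}^N(KI)^t$ states can be reached from $x$ in $1$ to $N$ steps. Put $\rho_0=\delta^{1/\beta}$ and $\rho_{i+1}=\rho_i^{\beta/3}$. For some $i\le M$, none of these states has distance from $x$ in $(\rho_i,\rho_{i+1})$. Let $h$ be the $\rho_{i+1}$-hat at $x$.

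Fix $u\ne v$ and vary only the coefficient of $h$ in $g(\cdot,u)$. Suppose that two values $\theta<\theta+\tau$ both give $\Delta(x,u)\le\delta$ and $\Delta(x,v)\le\delta$. Let $V$ be the resulting increase of $J$, so that $0\le V\le\tau/(1-c)$. Using the controls $u$ and $v$, respectively, we get

$$\tau/2-\delta\le V(x)\le\delta+c\max_wV[f(x,v,w)].$$

If $|y-x|\le\rho_i$, then $V(y)\le V(x)+2A\rho_i^\beta$. If $h(y)=0$, then $V(y)$ is at most $c$ times the largest value of $V$ at a successor of $y$. One of these alternatives applies at each state reached within $N$ steps. Consequently

$$V(x)\le\delta+cV(x)+2A\rho_i^\beta+\frac{c^N\tau}{1-c}.$$

Together with the lower bound on $V(x)$, this gives $(1-c)\tau/4\le2\delta+2A\rho_i^\beta$. Since $\delta\le\rho_i^\beta$, we have $\tau\le B\rho_{i+1}^3$.

By (4), the probability that both $u$ and $v$ have $\Delta\le\delta$ at $x$ is at most $B\rho_{i+1}\le B\rho_{M+1}$. The number $\rho_{M+1}$ is a fixed positive power of $\delta$. Summing over $u,v$ completes the proof. Q.E.D.

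*Lemma 2:* With probability one there is $\lambda>0$ such that every trajectory of every length $T\ge1$ satisfies

$$\max\{\gamma(x_0),\,|x_T-x_0|\}>e^{-\lambda T}. \tag{7}$$

*Proof:* Fix $\lambda\ge1$ and call a trajectory *bad* if it violates (7). Let $E_T$ be the event that the shortest bad trajectory has length $T$. It suffices to show that $\sum_TP(E_T)\to0$ as $\lambda\to\infty$. Write $r=e^{-\lambda T}$ and $\ell=\log(e/r)$.

*Step 1: A prescribed pattern of visits.* Fix a word of length $T$, marked times $0=t_1<\dots<t_k<T$, a point $z\in S$, and a radius $R$ with $2L^Tr\le R\le1$. Consider bad trajectories with this word such that

$$|x_t-z|\le R\ \text{ at marked times},\qquad |x_t-z|\ge3R\ \text{ at the other times }t<T. \tag{8}$$

We claim that one exists with probability at most

$$B^T(k\ell)^{Bk}R^{-B}r^{a\beta}. \tag{9}$$

Call a hat *inner* if it vanishes on $\{y\in S:|y-z|\ge3R\}$. Condition on all coefficients of $f$ except those of inner hats. Let $\bar f$ be the realization in which the inner coefficients are zero. A trajectory satisfying (8) follows $\bar f$ at its unmarked times.

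Let $\mathcal N$ be a regular lattice in $S$ with spacing between $r/2$ and $r$. To each tuple $(y_1,\dots,y_k)\in\mathcal N^k$ we associate points $X_1,\dots,X_k$ as follows.

- For $i\ge2$, start at $y_{i-1}$ at time $t_{i-1}+1$ and follow the word, using $\bar f$, until time $t_i$. The endpoint is $X_i$.
- For $i=1$, do the same from $y_k$ at time $t_k+1$ until time $T$.

These points do not depend on the inner coefficients. Put

$$T_1=T-t_k,\quad T_i=t_i-t_{i-1}\ (i\ge2),\quad r_i=3L^{T_i}r,\quad f_i=f(\cdot,u_{t_i},w_{t_i}).$$

Note that $\sum_iT_i=T$. Call the tuple *admissible* if

$$|X_i-z|\le2R,\qquad|f_i(X_i)-y_i|\le r_i,\qquad i=1,\dots,k. \tag{10}$$

Given a bad trajectory satisfying (8), round each $x_{t_i+1}$ to a point $y_i\in\mathcal N$. Then $|X_i-x_{t_i}|\le2L^{T_i-1}r$, where the case $i=1$ uses $|x_T-x_0|\le r$. The tuple is therefore admissible, and $\gamma(X_1)\le B^Tr^\beta$.

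Given $f$, Lemma 1 bounds the probability of the last inequality by $B^Tr^{a\beta}$ for each tuple. Thus (9) will follow if the expected number of admissible tuples is at most $B^T(k\ell)^{Bk}R^{-B}$.

*Step 2: Counting admissible tuples.* Order the indices so that $r_i$ is nondecreasing. Call $i$ a *root* if no preceding index has the same letter $(u_{t_i},w_{t_i})$. There are at most $KI$ roots.

For any other $i$, its *parent* is a preceding index $j$ with the same letter that minimizes $|X_i-X_j|$. Let $D_i$ be this minimum. Let $D_i^*$ be the least number of the form $2^lr_i$, with integer $l\ge0$, such that $D_i^*\ge D_i$. The list of parents and of the numbers $D_i^*$ is the *type* of the tuple. There are at most $(Bk\ell)^k$ types.

If $j$ is the parent of $i$, admissibility requires

$$|y_i-y_j|\le r_i+LD_i+r_j\le(L+2)D_i^*.$$

Choosing the $y_i$ in order, we see that the number of tuples of one type that can be admissible is at most

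$$\prod_{\text{roots}}(B/r)^n\prod_{\text{others}}(BD_i^*/r)^n. \tag{11}$$

Fix such a tuple, with all $|X_i-z|\le2R$. Assign to each root $i$ the $R$-hat at $X_i$. Assign to each other index with $D_i^*>r_i$ the $(D_i^*/8)$-hat at $X_i$. In the latter case $D_i^*/8<D_i/4\le R$.

All assigned hats are thus inner, and the hat of $i$ vanishes at $X_j$ for every preceding $j$ with the same letter. Hence its $n$ coefficients in $f_i$ do not enter the conditions (10) of any preceding index. Integrate these coefficients from the last index to the first, dropping the conditions of indices without a hat. By (4), the tuple is admissible with probability at most

$$\prod_{\text{roots}}(Br_i/R^2)^n\prod_{\text{others}}(B\ell^2r_i/D_i^*)^n. \tag{12}$$

Here the factors with $D_i^*=r_i$ are at least one.

In the product of (11) and (12) the numbers $D_i^*$ cancel, and $\prod_i(r_i/r)=3^kL^T$. Summing over types proves (9).

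*Step 3: Choosing the pattern.* Let $T_*\ge4$ be a constant, independent of $\lambda$, to be fixed below. For $T\le T_*$, take $R=1$ and mark all times. For large $\lambda$, summing (9) over words gives

$$P(E_T)\le B^T[T(1+\lambda T)]^{BT}e^{-a\beta\lambda T},$$

which tends to zero as $\lambda\to\infty$.

Now let $T>T_*$, and consider a bad trajectory of length $T$ on the event $E_T$. Put $R_0=B^{-1}e^{-\lambda\sqrt T/\beta}$. For $B$ large enough, states within $5R_0$ of $x_0$ have gaps and mutual distances at most $e^{-\lambda\sqrt T}$. Two visits to this ball must be more than $\sqrt T$ steps apart, since otherwise the segment between them would be a shorter bad trajectory. There are therefore at most $\sqrt T+1$ visits before time $T$.

For some $R=10^{-l}R_0$, with integer $0\le l\le\sqrt T+1$, it follows that no $t<T$ has $R/2<|x_t-x_0|<5R$. Choose $z$ within $R/2$ of $x_0$ from a fixed net of at most $(B/R)^n$ points, and mark the times with $|x_t-x_0|\le R/2$. Then (8) holds with

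$$k\le\sqrt T+1,\qquad 1/R\le e^{B\lambda\sqrt T}.$$

The condition $2L^Tr\le R$ holds if $T_*$ and $\lambda$ are large.

Sum (9) over words, sets of marked times, $l$, and $z$. Since $\log(\lambda T)\le\lambda+2\sqrt T$, the result is

$$P(E_T)\le\exp\big(BT+B\lambda\sqrt T-a\beta\lambda T\big).$$

For a sufficiently large fixed $T_*$ and all large $\lambda$, this is at most $e^{-a\beta\lambda T/2}$. The sum over $T>T_*$ also tends to zero. Q.E.D.

*Lemma 3:* There is a constant $N_0$ with the following property. Fix $f$, numbers $N\ge N_0$ and $0<\rho\le1$, and states $z_1,\dots,z_k$ with $k\le m+1$. Suppose that the $z_i$ have mutual distances at least $\rho$. Suppose also that every state reachable from $z_i$ in $1$ to $N$ steps has distance at least $\rho$ from $z_1,\dots,z_i$. Then

$$P\{\gamma(z_i)\le\delta\text{ for all }i\mid f\}\le(B\delta/\rho^2)^k.$$

The bound remains valid conditionally on all coefficients of $g$ outside the level of the $\rho$-hats.

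*Proof:* Fix pairs $u_i\ne v_i$. Let $\theta_i$ be the coefficient in $g(\cdot,u_i)$ of the $\rho$-hat at $z_i$. These are distinct coefficients. Hold all others fixed.

Suppose that two vectors $\theta,\theta'$ both give $|Q(z_i,u_i)-Q(z_i,v_i)|\le\delta$ for all $i$. Put $\tau_i=|\theta_i-\theta_i'|$ and $\tau=\sum_i\tau_i$.

In passing from $\theta$ to $\theta'$, the number $g(z_i,u_i)-g(z_i,v_i)$ changes by at least $\tau_i/2$ in absolute value. On any trajectory from $z_i$, each of the rewards at times $1,\dots,N$ changes by at most $\sum_{j>i}\tau_j$. Each later reward changes by at most $\tau$. Hence

$$\frac{\tau_i}2\le2\delta+\frac2{1-c}\Big(\sum_{j>i}\tau_j+c^N\tau\Big).$$

Backward induction on $i$ gives $\tau\le B(\delta+c^N\tau)$, so $\tau\le B\delta$ if $N_0$ is large enough. Apply (4) and sum over the pairs. Q.E.D.

*Proof of Proposition 2:* By Lemma 2, it suffices to work on the event that (7) holds with a given integer $\lambda$. Let $\Lambda>2\lambda$, $\delta=e^{-\Lambda T}$, and $\rho=e^{-2\lambda T}$.

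Suppose that a trajectory of length $T$ has $m+1$ times with gap at most $\delta$. Keep its word and move its initial state to a fixed net of mesh $L^{-T}\delta^{1/\beta}$. The new states $z_1,\dots,z_{m+1}$ at those times, in chronological order, have gaps at most $B\delta$. For large $T$ we have $B\delta\le\rho$ and $T\ge N_0$.

For $j\le i$, a state reachable from $z_i$ in $1$ to $T$ steps is reachable from $z_j$ in $1$ to $2T$ steps. By (7), its distance from $z_j$ exceeds $\rho$. Likewise $|z_i-z_j|>\rho$ for $j<i$. Thus the hypotheses of Lemma 3, which involve only $f$, hold with $N=T$.

Sum the bound of that lemma over the words, sets of times, and net points satisfying its hypotheses. The probability that (7) holds and such a trajectory exists is at most

$$(KI)^T\,2^{T+1}\,\big(BL^T\delta^{-1/\beta}\big)^n\,\big(B\delta/\rho^2\big)^{m+1}.$$

Since $m+1>n/\beta$, this is summable in $T$ when $\Lambda$ is large enough. By the Borel–Cantelli lemma, the assertion holds for all $T\ge T_1$, with $T_1$ random. Shorter trajectories can be extended to length $T_1$, so replacing $\Lambda$ by $\Lambda T_1$ covers every $T$. Q.E.D.

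## IV. Convergence Results

Define

$$\varphi(\sigma)=\max_{x,u}\sum_w[c\,p(x,u,w)]^\sigma,\qquad s=\inf\{\sigma>0:\varphi(\sigma)<1\}.$$

By concavity, $s\le\log I/\log(I/c)<1$. The first inequality is an equality for equally likely disturbances. From here on, constants may depend on the realization, but never on the grid or the control law. We can now state the main result.

*Proposition 3:* Let Assumptions A and B hold and fix $x_0\in S$. With probability one the following statements are true.

(a) For each $\sigma>s$ there is $B$ such that, for all $\eta>0$, every $\eta$-greedy law satisfies

$$J(x_0)-J_\mu(x_0)\le B\eta^{1+1/\sigma}.$$

In particular, every discretized control law, for every partition and choice of points, loses $O(d^{\beta(1+1/\sigma)})$.

(b) If $I=1$, there is $b>0$ such that, for all small $\eta$, every $\eta$-greedy law satisfies

$$J(x_0)-J_\mu(x_0)\le\exp[-b\log^2(1/\eta)].$$

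In particular, a uniform grid with $\exp O(\sqrt{\log(1/\epsilon)})$ cells gives a loss of at most $\epsilon$.

*Proof:* It suffices to work on the event $G$ that Lemma 2 and Proposition 2 hold with given integers $\lambda,\Lambda$. Put $\rho=e^{-\lambda N_0}$. Let $\theta$ be the finite vector of coefficients of $g$ at the level of the $\rho$-hats. Condition on $f$ and on all other coefficients of $g$, and regard $G$ as a set of values of $\theta$. The states $x_\omega$ and weights $\pi(\omega)$ are now nonrandom.

For every $x\in S$ and $\delta>0$,

$$P\{G,\ \gamma(x)\le\delta\}\le B\delta. \tag{13}$$

Indeed, if $\delta\le\rho$ and this event is nonempty, then (7) shows that Lemma 3 applies with $k=1$ and $N=N_0$. The case $\delta>\rho$ is covered by enlarging $B$.

We cannot apply (13) directly to the states visited by a greedy law, because they depend on $\theta$. We first enclose them in small nonrandom trees.

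Given $T\ge1$, put $\eta_T=e^{-\Lambda T}$. By subdividing the range of $\theta$ into boxes, split $G$ into at most $e^{BT}$ nonempty pieces, on each of which $g$ varies by at most $(1-c)\eta_T/4$. On each piece $\Delta$ then varies by at most $\eta_T/2$. Choose a member of each piece $U$, and let $\mathcal T_U$ be its set of $\eta_T$-greedy words from $x_0$. This set contains every word that is $(\eta_T/2)$-greedy for any member of $U$. We claim that for every $\nu>0$,

$$\sum_{\omega\in\mathcal T_U,\ |\omega|=t}\pi(\omega)^\nu\le K^{m(t/T+1)}\varphi(\nu)^t. \tag{14}$$

To see this, divide each term by the product, along its trajectory, of the numbers of available $\eta_T$-greedy controls. By induction on $t$, the resulting sum is at most $\varphi(\nu)^t$. More than one control is available only where $\gamma\le\eta_T$. By Proposition 2 this occurs at most $m\lceil t/T\rceil$ times along the word, which proves (14).

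(a) We may assume $\sigma<1$. Choose $\nu\in(s,\sigma)$ and then $T$ with $K^{m/T}\varphi(\nu)<1$. By (14), $\sum_{\mathcal T_U}\pi(\omega)^\nu<\infty$. Since $\nu/\sigma<1$, (13) bounds $E[1_U\gamma(x)^{-\nu/\sigma}]$ uniformly in $x$. Hence

$$Z=\sum_{\omega\in\mathcal T_U}\pi(\omega)^\nu\gamma(x_\omega)^{-\nu/\sigma}$$

is finite almost surely on $U$.

Let $\mu$ be $\eta$-greedy with $\eta\le\eta_T/2$. In the following sums, $\omega$ ranges over the words of $\mathcal T_U$ with $\gamma(x_\omega)\le\eta$. By (6), and since $\nu<1$,

$$J(x_0)-J_\mu(x_0)\le\eta\sum\pi(\omega)\le\eta\Big(\sum\pi(\omega)^\nu\Big)^{1/\nu}\le Z^{1/\nu}\eta^{1+1/\sigma}.$$

Larger $\eta$ are covered by increasing the constant. A sequence $\sigma\downarrow s$ gives a single null set for all $\sigma$. The statement about grids follows from Proposition 1.

(b) For $I=1$, (14) says that $\mathcal T_U$ has at most $K^{m(t/T+1)}$ words of length $t$. Take $T=\lfloor\sqrt t\rfloor+1$ and collect the last states of these words over all pieces. We obtain a nonrandom set $\mathcal X_t$ of at most $e^{B(\sqrt t+1)}$ states. For every $\theta\in G$, it contains the state at time $t$ of every optimal trajectory.

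By (13) and the Borel–Cantelli lemma, almost surely on $G$,

$$\min_{x\in\mathcal X_t}\gamma(x)>e^{-(B+1)(\sqrt t+1)}$$

for all large $t$. The finitely many remaining minima are almost surely positive. Thus the optimal trajectory is unique, and $\gamma(x_t)>e^{-B'(\sqrt t+1)}$ for some $B'$ and all $t$.

An $\eta$-greedy law must therefore choose the optimal control as long as $\sqrt t+1\le\log(1/\eta)/B'$. If its first error occurs at time $t$, it loses at most $\eta c^t/(1-c)$ by (6). This proves the bound on the loss. The bound on the number of cells follows from Proposition 1. Q.E.D.

We next show that the order in (a) is sharp. The hypothesis below includes equally likely disturbances with any discount factor.

*Proposition 4:* Let $I\ge2$, let the probabilities be constants with $0<cp_w<1/2$, and let $0<\sigma<s$. There is a nonempty set of problems $(f,g)$ with $n=1$, $K=2$, and $L=\beta=1$, open in the Lipschitz norm, with the following property. For infinitely many $N$, every discretized control law on $N$ equal intervals loses at least $N^{-1-1/\sigma}/B$ from every initial state.

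*Proof:* It suffices to treat $\sigma$ close to $s$. Put $L_w=(cp_w)^\sigma<1$. Then $\sum_wL_w>1$ and $\vartheta=\sum_wcp_wL_w<1/2$.

Take a short closed interval $Y$ centered at $1/2$. Choose affine maps $f^0_w:[0,1]\to(0,1)$, with slopes in $(0,L_w)$, such that the interiors of the intervals $f_w^0(Y)$ cover $Y$. These interiors also contain a point $\bar x\in(1/3,2/3)$ to the right of $Y$. Let $2\zeta$ be its distance from $Y$. Set

$$f^0(x,u,w)=f_w^0(x),\qquad g^0(x,u)=u(x-\bar x),\qquad u=\pm1 .$$

Consider any problem sufficiently close to this one. The Lipschitz constant of $J$ is at most that of $g$ divided by $1-\vartheta$. Since $2-2\vartheta/(1-\vartheta)>0$, the function $Q(x,1)-Q(x,-1)$ increases with slope bounded away from zero. It is uniformly close to $2(x-\bar x)$, so its zero $x^*$ is close to $\bar x$. For large $N$, the discretized law uses $u=-1$ within distance $\zeta$ of $Y$. The intervals $f(Y,-1,w)$ cover $Y$ and a neighborhood of $x^*$.

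For at least one of any two consecutive values of $N$, the number $Nx^*$ is at least $1/6$ from the integers. Take such an $N$. The law is constant on the cell of $x^*$, so it is wrong on one side of $x^*$. Thus, for one of the points $y_0=x^*\pm1/(12N)$, we have $\Delta(x,\mu(x))\ge1/(BN)$ whenever $|x-y_0|\le1/(24N)$.

Choose successively $w_j$ and $y_j\in Y$ with $y_{j-1}=f(y_j,-1,w_j)$. Stop at the first $t$ with $\prod_{j\le t}L_{w_j}\le1/(24N)$. Then $\prod_{j\le t}cp_{w_j}\ge N^{-1/\sigma}/B$.

Starting within $\zeta$ of $y_t$, the disturbances $w_t,\dots,w_1$ keep the state within $\zeta$ of $Y$ until the last step. The law therefore uses $u=-1$ throughout, and the final state is within $1/(24N)$ of $y_0$.

It remains to get near $y_t$. Fix $t_0$ with $(\max_wL_w)^{t_0}\le\zeta/2$ and pull $y_t$ back $t_0$ times through the nominal maps. If $\|f-f^0\|\le(1-\max_wL_w)\zeta/2$, the resulting disturbances bring any initial state within $\zeta$ of $y_t$, whatever the controls. This prefix changes the weight by a bounded factor. A single term of (6) is therefore at least $N^{-1-1/\sigma}/B$. Q.E.D.

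Starting at $y_0$ in this example gives a loss of order $1/N$, so the constant in Proposition 3(a) cannot be uniform in $x_0$. We do not claim that the factor $\beta$, when $\beta<1$, or the rate in (b) is optimal.

*Example:* Perturbing the reward alone would not suffice. On the triangle $z\ge0$, $|y|+4z\le1$, let

$$f((y,z),u)=(y+uz,\,3z/4),\qquad u=\pm1,\qquad c=1/4,\qquad x_0=(0,1/4).$$

(The triangle can be placed inside a cube and $f$ extended by a retraction.) Let $g$ be any reward close to $-uy$ in the Lipschitz norm. The controls tie at a point $(y^*,0)$ near the origin.

The system is nonexpansive in the norm $|y|+4|z|$. Hence $Q(\cdot,1)-Q(\cdot,-1)$ differs from $-2(y-y^*)$ by at most $0.1|y-y^*|+0.7z$. Write $v=|y-y^*|/z$.

If $1/2\le v\le2$, the optimal control points toward $y^*$, the gap lies between $z/4$ and $5z$, and the next value of $v$ is at most $4/3$. If $v<1/2$, the next value lies in $[2/3,2]$. The optimal trajectory thus homes in on the tie.

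For infinitely many $t$, a law that errs only at $x_t$ is $\eta$-greedy with $\eta=5z_t$ and loses at least $c^tz_t/4\ge\eta^6/B$. For this fixed system, the conclusions of Proposition 3 fail on an open set of rewards.

## V. Policy Iteration and Forward Search

Proposition 2 also bounds the work needed to find a good control. The two results of this section hold for all initial states at once.

Apply policy iteration to (5), starting from any law that is constant on cells. Let $\mu_k$ be the $k$th law, $\hat J_k$ its value in the discretized problem, and $\epsilon_k=\|\hat J-\hat J_k\|$. The standard estimate is $\epsilon_{k+1}\le c\,\epsilon_k$.

*Proposition 5:* Under Assumptions A and B, with probability one there are $B,b>0$ such that, for all grids, all initial laws, and all $k$,

$$\epsilon_{k+m+1}\le B(\epsilon_k+d)^b\epsilon_k. \tag{15}$$

Consequently $\epsilon_k\le d$ after $O(\log\log(1/d))$ iterations.

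*Proof:* Put $\hat\Delta_l(x)=\hat J(x)-\hat Q(x,\mu_l(x))$. The discretized version of (6) gives

$$\|\hat\Delta_l\|\le\epsilon_l\le\|\hat\Delta_l\|/(1-c).$$

Since $\mu_{l+1}$ is greedy for $\hat J_l\le\hat J$, the number $\hat\Delta_{l+1}(x)$ is at most $c$ times the largest value of $\hat J-\hat J_l$ at a successor of $x$. Using (6) again,

$$\hat\Delta_{l+1}(x)\le\sum_{t\ge1}c^t\max\{\hat\Delta_l(y):y\text{ is reachable from }x\text{ in }t\text{ steps}\}.$$

Here successors and reachability refer to the system $x_{t+1}=f(q(x_t),u_t,w_t)$. It follows that $\hat\Delta_{l+1}(x)\le Bc^{t/2}\hat\Delta_l(y)$ for some such $t$ and $y$.

Suppose $\hat\Delta_{k+m+1}(x)>0$ and apply this observation $m$ times. We obtain a discretized trajectory of some length $T\ge1$ with

$$\hat\Delta_{k+m+1}(x)\le Bc^{T/2}\epsilon_k. \tag{16}$$

At $m+1$ distinct times on it, some $\hat\Delta_l$ with $l>k$ is positive. At each of these times two different controls are within $\epsilon_k$ of optimal for (5). By Proposition 1, the true gap there is at most $\epsilon_k+Bd^\beta$.

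The trajectory of (1) with the same initial state and word stays within $(2L)^Td$ of the discretized one. It therefore has $m+1$ gaps bounded by $B(2L)^T(\epsilon_k+d)^\beta$. By Proposition 2, this bound exceeds $e^{-\Lambda T}$. Hence $c^{T/2}\le B(\epsilon_k+d)^b$ for some $b>0$, and (16) gives (15).

After a number of iterations independent of the grid, $\epsilon_k$ is below any prescribed constant. From then on, while $\epsilon_k>d$, (15) gives $\epsilon_{k+m+1}\le\epsilon_k^{1+b/2}$. The iteration count follows. Q.E.D.

For a deterministic problem, let $H\ge\|g\|/(1-c)$ be a known bound and consider the following forward search, which is of the kind studied in [6]. Begin with the empty control sequence. At stage $t$, extend each retained sequence by each control and compute its accumulated reward $F=\sum_{k<t}c^kg(x_k,u_k)$. Discard the sequences whose reward is more than $2Hc^t$ below the largest.

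*Proposition 6:* Let $I=1$. For every problem, each sequence retained at stage $t$ satisfies $|J(x_0)-F|\le3Hc^t$, and any continuation of it loses at most $4Hc^t$.

Under Assumptions A and B, with probability one there are $B,b$ such that at most $Bt^b$ sequences are retained at stage $t$, for all $t\ge1$ and all $x_0$. An $\epsilon$-optimal control, and the optimal value within $\epsilon$, are then obtained with $O(\log^{b+1}(1/\epsilon))$ evaluations of $f,g$ and real arithmetic operations.

*Proof:* The reward after time $t$ is at most $Hc^t$ in absolute value. Thus every sequence has $F\le J(x_0)+Hc^t$, and the prefix of an optimal sequence has $F\ge J(x_0)-Hc^t$. That prefix is never discarded, so every retained sequence has $F\ge J(x_0)-3Hc^t$. This proves the first two assertions.

For a retained sequence,

$$\sum_{k<t}c^k\Delta(x_k,u_k)=J(x_0)-F-c^tJ(x_t)\le4Hc^t.$$

Form the tree of prefixes of the sequences retained at stage $t$. It can branch at time $t-j$ only at a state with gap at most $4Hc^j$.

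Put $\chi=\log(1/c)/(2\Lambda)$. Choose an integer $j_0\ge1/\chi$ such that $4Hc^j\le c^{j/2}$ for $j\ge j_0$. For an integer $j_1\ge j_0$, the indices $j\in[j_1,(1+\chi)j_1]$ span a trajectory of length at most $T=\lfloor\chi j_1\rfloor$. Branching at these indices requires a gap at most $c^{j_1/2}\le e^{-\Lambda T}$. By Proposition 2, each path branches at most $m$ times in this range.

The indices $j_0,\dots,t$ are covered by $O(1+\log t)$ such ranges. Every path therefore passes through $O(1+\log t)$ branching nodes, each with at most $K$ children. The tree has at most $Bt^b$ leaves. Summing the work over the $O(\log(1/\epsilon))$ stages needed to make $4Hc^t\le\epsilon$ completes the proof. Q.E.D.
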